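\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sparse recovery with contractions: a matrix--vector dichotomy\\ and its exact restricted isometry threshold}
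\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When cut improvement is treated as sparse recovery, the sensing matrix has operator norm about one. We study the complexity of stable sparse recovery in $\R^n$ for matrices of norm at most one. Consider any promise on how the energy of the near-null vectors is distributed over their coordinates, strong enough to make the solution unique. Apart from boundary cases, we prove a dichotomy. Either one algorithm, {\tt CalibratedPursuit}, recovers every sparse signal with $O(\log^2 n)$ matrix--vector products per bit of accuracy, or every algorithm that accesses the matrix through such products needs $\Omega(n)$ of them. Both statements are unconditional. Assuming a conjecture on Gaussian single-index models, the second case admits no polynomial-time algorithm of any kind. For the restricted isometry constant $\delta_{2s}$ of these matrices, the transition occurs at a constant $\delta_*$ given by a variational formula, and $0.89<\delta_*<0.90$. Basis pursuit stops at $2\sqrt2-2\approx0.828$, while uniqueness holds up to $1$.
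\end{abstract}

\section{Introduction}

Recovering an $s$-sparse vector $x\in\R^n$ from $y=\Phi x+e$ is a basic subroutine in data analysis, and the matrices that occur are not always the wide random ones of classical compressive sensing. Lai and Mckenzie \cite{LM18} showed that correcting an approximate cluster in a graph is such a problem, with $\Phi$ the graph Laplacian. In their setting $\Phi$ is square, $s$ may be proportional to $n$, and $\|\Phi\|=1+o(1)$. Error correction over the reals \cite{CT05,GLR10} has the same features, with $\Phi$ the projection onto the orthogonal complement of the code. We call $\Phi$ a \emph{contraction} if $\|\Phi\|\le1$.

The Laplacians of \cite{LM18} have restricted isometry constant $\delta_{2s}\le 2s/n_1+o(1)$, where $n_1$ is the size of the smallest cluster. The unperturbed problem has a unique solution for $s<n_1/2$. The algorithmic guarantee, which uses a general-purpose solver as a black box, needs $s\le0.13n_1$. How much of such a gap could a better solver close? The standard solvers are of three kinds.

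\begin{enumerate}
\item \emph{Greedy methods}, such as {\tt SubspacePursuit} \cite{DM09} and {\tt CoSaMP} \cite{NT09}, use only a few products with $\Phi$ and $\Phi^\top$. Their guarantees need fairly small restricted isometry constants.
\item \emph{Basis pursuit} minimizes the $\ell_1$ norm. For contractions it works when $\delta_{2s}<2\sqrt2-2$ and can fail beyond that point \cite{CZ14,DG09}.
\item \emph{Nonconvex methods}, such as $\ell_0$ minimization or $\ell_q$ minimization with small $q$ \cite{FL09}, work essentially whenever the solution is unique. They require a global minimizer, which we do not know how to find efficiently.
\end{enumerate}

This paper locates the limit of efficient recovery for contractions. It does so not only for the restricted isometry property, but for every promise on the distribution of the magnitudes of the entries of near-null vectors, up to boundary cases. There turns out to be just one obstruction. The coordinates split into a few classes, the signal minus its class means is nearly null, and the near-null space also contains Gaussian noise with the same variance as the signal in each class.

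If the promise excludes this configuration, our algorithm succeeds with $O(\log^2n)$ products per bit of accuracy. If the promise allows it, $\Omega(n)$ products are necessary, which is the order needed to read the whole matrix. The lower bound allows unlimited computation between products. Extending it to all polynomial-time algorithms is the only step that uses a conjecture. For the restricted isometry constant of a contraction we obtain the following picture, where $0.89<\delta_*<0.90$.

\begin{center}
\begin{tabular}{lll}
\hline
Promise $\delta_{2s}\le\delta$ & Basis pursuit & Products needed at fixed, small accuracy\\
\hline
$\delta<2\sqrt2-2$ & succeeds & $O(\log^2n)$\\
$2\sqrt2-2<\delta<\delta_*$ & can fail & $O(\log^2n)$\\
$\delta_*<\delta<1$ & can fail & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}

In \S\ref{sec:prelim} we define the promises and the obstruction. We present {\tt CalibratedPursuit} in \S\ref{sec:CP}, its subroutine {\tt FindDirection} in \S\ref{sec:FD}, and their cost in \S\ref{sec:cost}. In \S\ref{sec:hard} we turn any obstruction into hard instances. The main results, Theorems \ref{thm:dichotomy} and \ref{thm:threshold}, follow in \S\ref{sec:main}. Earlier work and the limits of our results are discussed in \S\ref{sec:lit}. Three longer arguments are in the appendices.

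\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Profiles}

We write $\|\cdot\|$ for the Euclidean, $L^2$ and operator norms, and $\ip{A}{B}=\tr(A^\top B)$. Products and square roots of vectors are entrywise, and $z_S$ is $z$ with the entries outside $S$ set to zero. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude. A \emph{density matrix} is positive semidefinite with trace one. The letter $g$ denotes a standard normal scalar, independent of everything else. Algorithms use real arithmetic and may sample uniform and normal variables. We assume $n\ge2$.

For a square-integrable function $Z$ on a finite measure space and a real $k>0$, put
\[
\|Z\|_{(k)}^2=\sup\Big\{\int\omega Z^2:\ 0\le\omega\le1,\ \int\omega\le k\Big\}.
\]
Vectors carry counting measure, so for integer $k$ this is $\|\mathcal H_k(z)\|^2$. The quantity $\|\cdot\|_{(k)}$ is a norm, bounded by $\|\cdot\|$. Rescaling $\omega$, and thresholding $Z^2$ at its top-$k$ quantile, give respectively
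\begin{equation}\label{eq:head}
\|Z\|_{(k)}^2\le\|Z\|_{(k')}^2\le\frac{k'}{k}\|Z\|_{(k)}^2\quad(k\le k'),
\qquad
\|Z\|^2-\|Z\|_{(k)}^2=\max_{\lambda\ge0}\Big(\int\min(Z^2,\lambda)-k\lambda\Big).
\end{equation}

\begin{definition}
The \emph{profile} of $Z\ne0$ at scale $s$ is the function $P_Z(t)=\|Z\|_{(ts)}^2/\|Z\|^2$, $t>0$. For $0<\epsilon\le1/2$, two profiles are \emph{$\epsilon$-close} if they differ by at most $\epsilon$ on $[\epsilon,1/\epsilon]$.
\end{definition}

For vectors the scale is always the sparsity $s$. The profile of a vector determines its sorted magnitudes up to a common factor. By the triangle inequality,
\begin{equation}\label{eq:lip}
\|Z-Z'\|\le\eta\|Z\|,\ \ \eta<1\quad\Longrightarrow\quad\sup_t|P_Z(t)-P_{Z'}(t)|\le4\eta .
\end{equation}
To compare functions on different spaces we use the clipped norms $F_\lambda(Z)=(\int\min(Z^2,\lambda/s))^{1/2}$, where $s$ is the scale attached to $Z$. Each $F_\lambda$ is $1$-Lipschitz, and $F_\infty=\|\cdot\|$.

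\begin{lemma}\label{lem:grid}
For each $\epsilon\in(0,1/2]$ there is a finite set $\Lambda_\epsilon\subset(0,\infty]$, containing $\infty$, with the following property. If $\|Z\|=1$ and $|F_\lambda(Z)-F_\lambda(Z')|\le\epsilon/100$ for all $\lambda\in\Lambda_\epsilon$, then $P_Z$ and $P_{Z'}$ are $\epsilon$-close.
\end{lemma}

\begin{proof}
By \eqref{eq:head}, $\|Z\|^2(1-P_Z(t))=\max_\lambda(F_\lambda(Z)^2-t\lambda)$. If $\|Z\|^2\le2$ and $t\in[\epsilon,1/\epsilon]$, the maximum is attained at some $\lambda\le2/\epsilon$. Rounding $\lambda$ up to a positive multiple of $\epsilon^2/4$ loses at most $\epsilon/4$. Let $\Lambda_\epsilon$ consist of these rounded values and $\infty$. The maxima for $Z$ and $Z'$ then differ by at most $\epsilon/4+3\epsilon/100$, and the squared norms by at most $3\epsilon/100$.
\end{proof}

\subsection{Compressive Sensing}

Throughout, $\Phi\in\R^{m\times n}$ is a contraction. The upper restricted isometry inequality then holds automatically, so
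\[
\delta_{2s}(\Phi)=1-\min\{\|\Phi u\|^2:\ \|u\|=1,\ u\text{ is $2s$-sparse}\}.
\]
A nonzero vector $z$ is \emph{$\eta$-null} if $\|\Phi z\|\le\eta\|z\|$. A \emph{product} is one multiplication of a vector by $\Phi$ or $\Phi^\top$.

\begin{definition}
Let $\cC$ be a class of pairs $(\Phi,s)$. A randomized algorithm is a \emph{stable solver} for $\cC$ if there is a constant $C$ for which the following holds. Let $(\Phi,s)\in\cC$, let $x$ be $s$-sparse and let $e$ be arbitrary. Given $s$, $y=\Phi x+e$, an accuracy $\tau\in(0,1/2]$ and access to $\Phi$, the algorithm returns with probability at least $2/3$ a vector $x^\#$ such that
\[
\|x^\#-x\|\le C\|e\|+\tau\|y\|.
\]
The class is \emph{easy} if it has a stable solver that accesses $\Phi$ only through $O(\log^2n\,\log(1/\tau))$ products and performs $O((m+n)\log^3n\,\log(1/\tau))$ other operations. It is \emph{hard} if every stable solver that accesses $\Phi$ only through products needs $\Omega(n)$ of them in the worst case, for some fixed $\tau$ and infinitely many $n$.
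\end{definition}

Our statements about polynomial time use the following conjecture. It is the linear-sample case of the predicted hardness of single-index models of generative exponent at least three. Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB24} prove statistical query and low-degree lower bounds for these models up to about $d^{3/2}$ samples.

\begin{conjecture}\label{conj}
Fix finitely many smooth positive functions $\pi_a$ on $\R$ that sum to one. Suppose that each $\log\pi_a$ is bounded and Lipschitz and that $\E[\pi_a(g)g]=\E[\pi_a(g)(g^2-1)]=0$. Let $\theta$ be uniform on the unit sphere of $\R^d$. A sample is a vector $\bfg\sim N(0,I_d)$ together with a label, equal to $a$ with probability $\pi_a(\ip{\bfg}{\theta})$. Then no randomized polynomial-time algorithm, given $O(d)$ independent samples, finds a unit vector $\hat\theta$ with $|\ip{\hat\theta}{\theta}|>1/2$ with probability at least $1/2$ for all large $d$.
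\end{conjecture}

\subsection{Priors and Null Space Conditions}

\begin{definition}
A \emph{prior} $\cM$ is a nonempty finite list of classes $a$. Each has a weight $w_a>0$ and a nonconstant, finitely supported real random variable $X_a$, and $\sum_aw_a\Pr[X_a\ne0]\le1$. Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $X_a$. Take the disjoint union of the probability spaces of the pairs $(X_a,g)$, giving class $a$ total mass $w_a$. On class $a$ define
\[
Z_\alpha=\cos\alpha\,(X_a-\mu_a)+\sin\alpha\,\sigma_ag,\qquad 0\le\alpha\le\pi/2 .
\]
We write $P_{\cM,\alpha}$ for the profile of $Z_\alpha$ at scale $1$, and call $\{P_{\cM,\alpha}\}_\alpha$ the \emph{arc} of $\cM$.
\end{definition}

One should picture a signal with $w_as$ entries drawn from $X_a$, so that about $s$ entries or fewer are nonzero. The arc runs from the centered signal to Gaussian noise with the same variances.

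\begin{definition}
A prior is an \emph{$\epsilon$-obstruction} for $(\Phi,s)$ if every profile on its arc is $\epsilon$-close to the profile of some $\epsilon$-null vector of $\Phi$.
\end{definition}

\begin{definition}
A \emph{null space condition} is any set $\cZ$ of profiles with $\sup_{P\in\cZ}P(2)<1$. For $\eta>0$, the class $\cC(\cZ,\eta)$ consists of all $(\Phi,s)$ such that $\Phi$ is a contraction and every $\eta$-null vector has its profile in $\cZ$.
\end{definition}

In this class no $\eta$-null vector is $2s$-sparse, so exhaustive search is always a stable solver. The complexity is decided by the following two alternatives.

\begin{enumerate}
\item[(E)] For some $\epsilon>0$, every arc contains a profile that is not $\epsilon$-close to any member of $\cZ$.
\item[(H)] For some $\epsilon>0$ and some prior, $\cZ$ contains every profile that is $\epsilon$-close to a point of its arc.
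\end{enumerate}

\begin{remark}\label{rem:boundary}
Only boundary cases satisfy neither alternative. If (E) fails, then for every $\epsilon$ some arc consists of profiles $\epsilon/2$-close to members of $\cZ$. Hence the set of profiles $\epsilon$-close to members of $\cZ$ satisfies (H), however small $\epsilon$ is.
\end{remark}

\section{The {\tt CalibratedPursuit} Algorithm}\label{sec:CP}

Suppose that $v$ is our current estimate of $x$. Any direction having constant correlation with $x-v$ lets us shrink the error by a constant factor. Greedy methods use the direction $\Phi^\top(y-\Phi v)$, which stops being useful once $x-v$ is nearly null. The subroutine {\tt FindDirection} supplies other directions. It only has to succeed with constant probability, because after a bounded number of steps we can test for progress by thresholding and computing the residual.

The algorithm has one parameter $\epsilon\in(0,1/2]$. We take $\gamma>0$ sufficiently small in terms of $\epsilon$ and put $\zeta=\gamma^6$. In \S\S\ref{sec:CP}--\ref{sec:cost}, all constants, including implied ones, depend only on $\epsilon$.

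\begin{algorithm}[h]
\caption{{\tt CalibratedPursuit}}
\begin{algorithmic}
\State {\bf Input:} $\Phi$, $y$, $s$, $\tau$. {\bf Initialize:} $x^\#=0$.
\For{$O(\log(1/\tau))$ passes}
\State Set $v=x^\#$ and $\rho=\|y-\Phi x^\#\|$. Stop if $\rho=0$.
\For{$\lceil128\zeta^{-2}\ln(20/\epsilon)\rceil+1$ steps}
\State (1) Set $\hat r=2^i\rho/10$, with $i$ a uniformly random integer in $[0,\log_2(20/\epsilon)]$.
\State (2) Let $w={\tt FindDirection}(v,\hat r)$ and replace $v$ by $v+\zeta\hat rw/4$.
\State (3) If $\|y-\Phi\mathcal H_s(v)\|<\|y-\Phi x^\#\|$, replace $x^\#$ by $\mathcal H_s(v)$.
\EndFor
\EndFor
\State {\bf Output:} $x^\#$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider the pairs $(\Phi,s)$ such that $\Phi$ is a contraction, $\|\Phi u\|\ge\epsilon\|u\|$ for all $2s$-sparse $u$, and there is no $\epsilon$-obstruction. {\tt CalibratedPursuit} is a stable solver for this class, and the class is easy.
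\end{theorem}

The proof uses the following guarantee, which we establish in \S\ref{sec:FD}.

\begin{lemma}\label{lem:direction}
Suppose that $(\Phi,s)$ has no $\epsilon$-obstruction. Let $r=\|x-v\|>0$ and $h=(x-v)/r$. If $r/2\le\hat r\le r$ and $\|e\|\le\zeta r/2$, then with probability bounded below by a positive constant, {\tt FindDirection} returns a unit vector $w$ with $\ip hw\ge\zeta/4$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Since $x^\#$ is always $s$-sparse,
\begin{equation}\label{eq:res}
\|x-x^\#\|\le(\|y-\Phi x^\#\|+\|e\|)/\epsilon .
\end{equation}
Consider a pass that starts with $\rho>20\|e\|/\zeta$. At its start, $r=\|x-v\|$ lies in $[\rho/10,\,2\rho/\epsilon]$. While $r$ is in this interval we have $\|e\|\le\zeta r/2$, and one of the choices in step (1) gives $r/2\le\hat r\le r$. By Lemma \ref{lem:direction}, with constant probability the next squared error is at most
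\[
r^2-\zeta^2r\hat r/8+\zeta^2\hat r^2/16\le(1-\zeta^2/64)r^2 .
\]
The number of steps is constant. So with constant probability this happens at every step until $r<\rho/10$, and the pass is long enough to reach that point. Then $\|\mathcal H_s(v)-x\|\le2r<\rho/5$, and the residual of $\mathcal H_s(v)$ is at most $\rho/5+\|e\|\le\rho/2$.

Thus the residual never increases, and each pass halves it with constant probability until it is at most $20\|e\|/\zeta$. After $O(\log(1/\tau))$ passes it is at most $\max(20\|e\|/\zeta,\ \epsilon\tau\|y\|)$ with probability at least $2/3$. Now apply \eqref{eq:res}. The cost is bounded in \S\ref{sec:cost}.
\end{proof}

\section{The {\tt FindDirection} Algorithm}\label{sec:FD}

We do not know the density matrix $hh^\top$, but we can guess a bounded number of its statistics. The subroutine computes the flattest density matrix that agrees with the guesses made so far. It groups the coordinates by the variance that this matrix assigns to them, guesses the energy of $h$ in each group, and repeats. Eventually the variances stop changing. At that point either we have met a direction correlated with $h$, or we have built the Gaussian noise of an obstruction.

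To measure flatness, let $b=2/(\gamma s)$, and for $q\ge0$ and $u\in[0,b]$ put
\[
\psi(q)=\max_{0\le u'\le b}\frac{2u'q-u'^2}{b},\qquad D(q,u)=\psi(q)-\frac{2uq-u^2}{b}\ge0 .
\]
The maximum is attained at $u'=\min(q,b)$. The function $\psi$ is convex, and $0\le\psi(q)\le2q$. Round $k$ approximately minimizes
\begin{equation}\label{eq:J}
J_k(\Sigma)=\sum_i\psi(\Sigma_{ii})+\|\Sigma\|_F^2+\zeta^{-1}V_k(\Sigma)
\end{equation}
over density matrices. Here $V_k(\Sigma)$ is the largest of the numbers
\[
\ip{\Phi^\top\Phi}{\Sigma},\qquad\ip{\Sigma_j}{\Sigma},\qquad\Big|\sum_{i\in B}\Sigma_{ii}-p_{j,B}\Big|\qquad(j<k,\ B\in\cB_j),
\]
where $\Sigma_j$, $\cB_j$ and $p_{j,B}$ are the matrix, partition and guesses of round $j$. The next lemma, proved in \S\ref{sec:cost}, says what we need from the minimization.

\begin{lemma}\label{lem:solver}
With $O(\log^2n)$ products and $O((m+n)\log^3n)$ other operations, one can compute a density matrix $\Sigma_k$, given as a sum of $O(\log n)$ rank-one terms, and a vector $u_k\in[0,b]^n$ with $\|u_k\|_1\le1$, such that the following holds with probability at least $1/2$. For every density matrix $\Sigma$,
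\begin{equation}\label{eq:opt}
J_k(\Sigma)\ \ge\ J_k(\Sigma_k)+\sum_iD(\Sigma_{ii},u_{k,i})+\|\Sigma-\Sigma_k\|_F^2-\zeta .
\end{equation}
\end{lemma}

\begin{algorithm}[h]
\caption{{\tt FindDirection}}
\begin{algorithmic}
\State {\bf Input:} an estimate $v$ and a guess $\hat r$ for $\|x-v\|$.
\State (1) Let $L=\{i:|v_i|>\hat r/(\gamma\sqrt s)\}$ and set $a_i=f_i=0$ on $L$. For $i\notin L$, let $a_i$ be $v_i$ rounded toward zero to a multiple of $\gamma\hat r/\sqrt s$, and let $f_i=v_i-a_i$.
\For{$k=1,\dots,\lceil5/\zeta\rceil+1$}
\State (2) Compute $\Sigma_k$ and $u_k$ by Lemma \ref{lem:solver}.
\State (3) Give $i$ the level $\infty$ if $u_{k,i}>b/2$, and the level $\lfloor su_{k,i}/\gamma\rfloor$ otherwise.
\State (4) Let $\cB_k$ partition $[n]$ by level, by membership of $L$, and by the value of $a_i$.
\State (5) For each cell $B\in\cB_k$, draw $p_{k,B}$ uniformly from $[0,1]$.
\EndFor
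\State (6) List $\Phi^\top(y-\Phi v)$, $f$, all the cell indicators $\one_B$, and one sample from each $N(0,\Sigma_k)$.
\State {\bf Output:} a uniformly random nonzero member of the list, normalized, with a random sign.
\end{algorithmic}
\end{algorithm}

Each partition has at most $(2\gamma^{-2}+2)(\gamma^{-2}+2)\le\gamma^{-5}$ cells, so the list has bounded length. Call a run \emph{accurate} if \eqref{eq:opt} holds in every round and $|p_{k,B}-\|h_B\|^2|\le\zeta$ for all $k$ and $B$. A run is accurate with constant probability. The following result is the core of the analysis.

\begin{theorem}\label{thm:structure}
Let $r/2\le\hat r\le r$. Suppose that a run is accurate and that, for all $k$ and all $B\in\cB_k$,
\begin{equation}\label{eq:stuck}
\|\Phi h\|^2\le\zeta,\qquad h^\top\Sigma_kh\le\zeta,\qquad|\ip hf|\le\zeta\|f\|,\qquad|\ip h{\one_B}|\le\zeta\|\one_B\| .
\end{equation}
If $\gamma$ is small enough in terms of $\epsilon$, then $(\Phi,s)$ has an $\epsilon$-obstruction.
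\end{theorem}

\begin{proof}
See Appendix \ref{app:structure}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:direction}]
Condition on an accurate run. By Theorem \ref{thm:structure}, some inequality in \eqref{eq:stuck} fails. If it is the first, then $\Phi^\top(y-\Phi v)=\Phi^\top(r\Phi h+e)$ has norm at most $2r$ and inner product at least $\zeta r/2$ with $h$. If it is the second, a sample $\bfg\sim N(0,\Sigma_k)$ has $|\ip h\bfg|\ge\sqrt\zeta/2$ with probability at least $0.6$, and $\|\bfg\|\le2$ with probability at least $0.75$. If it is the third or fourth, we use $f$ or $\one_B$. In every case, with probability at least $1/3$ the list contains a vector whose correlation with $h$ is at least $\zeta/4$ in absolute value. It is output with the right sign with constant probability.
\end{proof}

\section{Computational Complexity}\label{sec:cost}

A pass of {\tt CalibratedPursuit} uses Lemma \ref{lem:solver} a bounded number of times. The rest of the pass takes $O(1)$ products and $O(m+n\log n)$ operations. The cost claimed in Theorem \ref{thm:alg} therefore follows from that lemma.

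We use the regret bound for matrix multiplicative weights \cite{AK16}. Let $M_1,\dots,M_T$ be any symmetric matrices of norm at most $W$, and let $0<\beta\le1/W$. Let $X_t$ be the density matrix proportional to $\exp(-\beta\sum_{j<t}M_j)$. Then every density matrix $\Sigma$ satisfies
\begin{equation}\label{eq:regret}
\frac1T\sum_t\ip{M_t}{X_t-\Sigma}\le\beta W^2+\frac{\ln n}{\beta T}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:solver}]
The function $V_k$ is a maximum of $O(1)$ affine functions $\ip{A_l}{\Sigma}+c_l$ with $\|A_l\|\le1$. Take $W=4+1/\zeta$, $\beta=\zeta/(4W^2)$ and $T=\lceil4\ln n/(\beta\zeta)\rceil$, so that the right side of \eqref{eq:regret} is at most $\zeta/2$.

At step $t$, let $Y_t$ be the second moment matrix of $N$ independent samples from $N(0,X_t)$, normalized to trace one. Let $u^t_i=\min((Y_t)_{ii},b)$, let $l$ attain the maximum in $V_k(Y_t)$, and set
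\[
M_t=\tfrac2b\diag(u^t)+2Y_t+\zeta^{-1}A_l .
\]
Expanding the first two terms of \eqref{eq:J} exactly, and bounding the third from below, gives
\[
J_k(\Sigma)\ge J_k(Y_t)+\ip{M_t}{\Sigma-Y_t}+\sum_iD(\Sigma_{ii},u_i^t)+\|\Sigma-Y_t\|_F^2 .
\]
Let $\Sigma_k$ and $u_k$ be the averages of the $Y_t$ and the $u^t$. Both $J_k$ and $D(q,\cdot)$ are convex. So averaging over $t$ and using \eqref{eq:regret} gives \eqref{eq:opt}, provided that the average of $|\ip{M_t}{Y_t-X_t}|$ is at most $\zeta/2$. Now
\[
|\ip{M_t}{Y_t-X_t}|\le2\sum_i|(Y_t-X_t)_{ii}|+2\|Y_t-X_t\|_F+\zeta^{-1}\sum_l|\ip{A_l}{Y_t-X_t}| .
\]
Before $Y_t$ is normalized, each term has conditional expectation $O(N^{-1/2})$. Indeed, a sample $\bfg\sim N(0,X_t)$ has $\operatorname{Var}(\bfg_i^2)=2(X_t)_{ii}^2$ and $\E\|\bfg\|^4\le3$. Normalizing changes $Y_t$ by $O(N^{-1/2})$ in expected trace norm. By Markov's inequality, a large constant $N$ suffices.

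The normalization of $X_t$ cancels, so we only have to apply $\exp(-\frac\beta2\sum_{j<t}M_j)$ to $N$ Gaussian vectors. The exponent has norm $O(\log n)$. A Taylor polynomial of degree $O(\log n)$ therefore gives $Y_t$ to within any prescribed constant in trace norm, which is enough for the estimate above. The exponent is a multiple of $\Phi^\top\Phi$, plus a diagonal matrix, plus $O(\log n)$ rank-one terms. Applying it costs two products and $O(m+n\log n)$ operations, and we apply it $O(\log^2n)$ times.
\end{proof}

\section{Using Priors to Build Hard Instances}\label{sec:hard}

We now show that the obstruction is not a weakness of our particular algorithm. We hide the centered signal in a random subspace whose other directions are Gaussian with matching variances. The next theorem says that products cannot find the hidden direction.

\begin{theorem}\label{thm:query}
Fix $R\ge1$ and a finite family of functions $\ell:\R\to(0,\infty)$, each with $\log\ell$ bounded and Lipschitz and
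\begin{equation}\label{eq:moments}
\E\ell(g)=1,\qquad\E[\ell(g)g]=0,\qquad\E[\ell(g)g^2]=1 .
\end{equation}
Let $d\le n\le Rd$, and let $\ell_1,\dots,\ell_n$ belong to the family. Under $\QQ$, let $G\in\R^{n\times d}$ have independent standard normal entries and let $\theta$ be an independent uniform unit vector. Let $\PP$ have density $\prod_i\ell_i((G\theta)_i)$ with respect to $\QQ$. There is $c>0$, depending only on $R$ and the family, such that any algorithm making at most $cd$ adaptive multiplications by $G$ and $G^\top$ and returning a unit vector $\hat\theta$ has $\PP[|\ip{\hat\theta}{\theta}|>1/2]\to0$ as $d\to\infty$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:query}.
\end{proof}

For a prior $\cM$, let $\mathcal D(\cM,\epsilon)$ be the class of pairs $(\Phi,s)$ in which $\Phi$ is a positive semidefinite contraction and, for some subspace $K$,
\begin{enumerate}
\item[(i)] $\|\Phi z\|\ge\dist(z,K)$ for all $z$;
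\item[(ii)] the profile of every nonzero vector of $K$ is $\epsilon$-close to a point on the arc of $\cM$.
\end{enumerate}

\begin{theorem}\label{thm:hard}
For every prior $\cM$ and every $\epsilon\in(0,1/2]$, the class $\mathcal D(\cM,\epsilon)$ is hard. If Conjecture \ref{conj} holds, it has no stable solver that runs in polynomial time for each fixed $\tau$, even when the entries of $\Phi$ are given.
\end{theorem}

\begin{proof}
Fix a stable solver with constant $C\ge1$, and put $\epsilon'=\epsilon/100$. Let $\nu>0$ be small in terms of $\cM$, $\epsilon$ and $C$. We run the solver with $\tau=\nu$.

\emph{The instance.} Let $X'_a=(X_a-\mu_a)/\sigma_a$. Let $\xi_a=\sqrt{1-\nu^2/4}\,X'_a+\nu g/2$ with probability $1-\nu^2/4$, and $\xi_a=g$ otherwise. Then $\xi_a$ has mean $0$ and variance $1$, and $\E(\xi_a-X'_a)^2\le\nu^2$. Its density $\ell_a$ relative to $N(0,1)$ is a positive constant plus finitely many Gaussian bumps. Hence the $\ell_a$ satisfy the hypotheses of Theorem \ref{thm:query}.

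Let $R_0$ be a large constant and let $d\to\infty$. Give class $a$ exactly $\lfloor w_aR_0d\rfloor$ coordinates, let $n$ be their total number, and set $s=\lceil R_0d+d^{2/3}\rceil$. Let $\mu,\sigma\in\R^n$ list the means and standard deviations of the classes. Draw the pairs $(x_i,\xi_i)$ independently, as copies of $(X_a,\xi_a)$ for $i$ in class $a$. With probability $1-o(1)$, the vector $x$ is $s$-sparse and
\begin{equation}\label{eq:couple}
\|\sigma\xi-(x-\mu)\|\le2\nu\|\sigma\| .
\end{equation}
Independently draw a uniform unit vector $\theta\in\R^d$ and a standard Gaussian matrix $G_0$. Put $G=\xi\theta^\top+G_0(I-\theta\theta^\top)$, so that $(G,\theta)$ has the law $\PP$ of Theorem \ref{thm:query}. Fix an even $k$ with $2^{-k}\le\nu$, and define
\[
A=\diag(\sigma)G/\|\sigma\|,\qquad K=\operatorname{range}A,\qquad\Phi=(I-AA^\top)^k,\qquad y=\Phi\mu .
\]

\emph{The instance lies in the class.} We claim that with probability $1-o(1)$, for all unit $w\in\R^d$ and all $\lambda\in\Lambda_\epsilon$,
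\begin{equation}\label{eq:uniform}
|F_\lambda(Aw)-F_\lambda(Z_\alpha/\|Z_\alpha\|)|\le\epsilon',\qquad\text{where }\cos\alpha=|\ip w\theta| .
\end{equation}
Condition on $x,\xi,\theta$ and fix $w$. Up to sign, $Aw=(\cos\alpha\,\sigma\xi+\sin\alpha\,\sigma\bfg)/\|\sigma\|$ with $\bfg\sim N(0,I_n)$. By \eqref{eq:couple}, replacing $\sigma\xi$ by $x-\mu$ changes $F_\lambda$ by at most $2\nu$. After this replacement, the root mean square of $F_\lambda$ over $\bfg$ converges in probability to $F_\lambda(Z_\alpha/\|Z_\alpha\|)$, uniformly in $\alpha$. This is because the frequencies of the finitely many values of $x$ in each class converge.

Moreover, $F_\lambda$ is an $O(n^{-1/2})$-Lipschitz function of $\bfg$. By Gaussian concentration, \eqref{eq:uniform} holds for this $w$ with error $\epsilon'/2$, except with probability $2e^{-c'n}$, where $c'$ depends only on $\cM$ and $\epsilon$. For large $R_0$ we can take a union bound over an $\epsilon'/10$-net of the sphere. The case $\lambda=\infty$ then gives $\|A\|\le2$. The two terms in \eqref{eq:uniform} are therefore $2$-Lipschitz and $1$-Lipschitz in $w$, and the claim follows.

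Lemma \ref{lem:grid} now gives (ii). Taking $\lambda=\infty$ gives $\|A^\top A-I\|\le3\epsilon'$. So $\Phi$ is positive semidefinite, is the identity on $K^\perp$, and maps $K$ to itself with norm at most $\nu$. This gives (i) and $\|\Phi\|\le1$.

\emph{A solver finds $\theta$.} We have $y=\Phi x+e$ with $e=-\Phi(x-\mu)$. Since $\sigma\xi=\|\sigma\|A\theta$ lies in $K$, \eqref{eq:couple} gives $\|e\|\le4\nu\|\sigma\|$. Also $\|y\|\le\|\mu\|=O(\|\sigma\|)$. Hence, with probability at least $2/3-o(1)$, the vector $(x^\#-\mu)/\|\sigma\|$ is within $O(C\nu)$ of $A\theta$, with a constant depending only on $\cM$. Multiplying it by $A^\top$ gives a vector within $O(C\nu)+3\epsilon'<1/10$ of $\theta$.

Computing $y$, or one product with $\Phi$, takes $2k$ multiplications by $G$ or $G^\top$. By Theorem \ref{thm:query}, the solver needs $\Omega(d)=\Omega(n)$ products.

For the last assertion, let $\pi_a=c_0\ell_a$, with $c_0$ so small that $\sum_a\pi_a\le1/2$. Add one more label, with probability $1-\sum_a\pi_a$. These functions satisfy the hypotheses of Conjecture \ref{conj}. Given $\theta$, a sample with label $a$ has density $\ell_a(\ip\cdot\theta)$ relative to $N(0,I_d)$. With probability $1-o(1)$, therefore, $O(d)$ samples supply all the rows of a matrix $G$ with the law above. A polynomial-time solver would then recover $\theta$ in polynomial time.
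\end{proof}

\section{Which Conditions Allow Efficient Recovery?}\label{sec:main}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\cZ$ be a null space condition.
\begin{enumerate}
\item If $\cZ$ satisfies (E), then $\cC(\cZ,\eta)$ is easy for every fixed $\eta>0$, and {\tt CalibratedPursuit} solves it.
\item If $\cZ$ satisfies (H), then $\cC(\cZ,\eta)$ is hard for every sufficiently small $\eta>0$. Under Conjecture \ref{conj}, it has no polynomial-time stable solver.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Property (E) is preserved when $\epsilon$ decreases, so assume $\epsilon\le\eta$. For a pair in $\cC(\cZ,\eta)$, every $\epsilon$-null vector has its profile in $\cZ$. Such a vector is not $2s$-sparse, and by (E) there is no $\epsilon$-obstruction. Apply Theorem \ref{thm:alg}.

(2) Let $\cM$ and $\epsilon$ be as in (H), and let $\eta\le\epsilon/8$. For a pair in $\mathcal D(\cM,\epsilon/2)$, every $\eta$-null vector $z$ is within $\eta\|z\|$ of $K$. By \eqref{eq:lip} its profile is $\epsilon$-close to a point of the arc, and so lies in $\cZ$. Thus $\mathcal D(\cM,\epsilon/2)\subset\cC(\cZ,\eta)$, and Theorem \ref{thm:hard} applies.
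\end{proof}

The algorithm depends on $\cZ$ and $\eta$ only through the number $\epsilon$. We now specialize to the restricted isometry property. Define
\[
\delta_*=\inf_{\cM}\ \max_{0\le\alpha\le\pi/2}P_{\cM,\alpha}(2).
\]

\begin{theorem}[Exact threshold]\label{thm:threshold}
We have $0.89<\delta_*<0.90$. Fix $\delta\in(0,1)$, and consider the class of pairs $(\Phi,s)$ with $\|\Phi\|\le1$ and $\delta_{2s}(\Phi)\le\delta$.
\begin{enumerate}
\item If $\delta<\delta_*$, the class is easy.
\item If $\delta>\delta_*$, the class is hard. Under Conjecture \ref{conj}, it has no polynomial-time stable solver.
\end{enumerate}
\end{theorem}

\begin{proof}
The numerical bounds are proved in Appendix \ref{app:numbers}.

(1) Let $\epsilon=(\delta_*-\delta)/4$, which is at most $\sqrt{1-\delta}$. Let $z$ be an $\epsilon$-null unit vector and let $u=\mathcal H_{2s}(z)/\|\mathcal H_{2s}(z)\|$. Then $\ip uz^2=P_z(2)$, so
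\[
\sqrt{1-\delta}\le\|\Phi u\|\le\|u-\ip uz z\|+\epsilon=\sqrt{1-P_z(2)}+\epsilon .
\]
Hence $P_z(2)\le\delta+2\epsilon$. An $\epsilon$-obstruction would have $P_{\cM,\alpha}(2)\le\delta+3\epsilon<\delta_*$ for every $\alpha$, contrary to the definition of $\delta_*$. Apply Theorem \ref{thm:alg}.

(2) Choose $\cM$ and $\epsilon$ with $\max_\alpha P_{\cM,\alpha}(2)+\epsilon\le\delta$. Let $(\Phi,s)\in\mathcal D(\cM,\epsilon)$, and let $u$ be a $2s$-sparse unit vector. Every unit $z\in K$ has $\ip uz^2\le P_z(2)\le\delta$. So $\|\Phi u\|^2\ge\dist(u,K)^2\ge1-\delta$. Apply Theorem \ref{thm:hard}.
\end{proof}

\begin{remark}
The bound $\delta_*<0.90$ comes from a prior with a single Bernoulli class. For $\delta\ge0.90$, the hard signals can therefore be taken to be indicator vectors, which are among the signals that occur in cut improvement.
\end{remark}

\section{Comparison with Existing Literature}\label{sec:lit}

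Cai and Zhang \cite{CZ14} proved that basis pursuit is stable when the usual two-sided constant $\delta_{2s}$ is below $1/\sqrt2$. A contraction with constant $\delta$ can be rescaled to have two-sided constant at most $\delta/(2-\delta)$, so their result covers $\delta<2\sqrt2-2$. The counterexamples of Davies and Gribonval \cite{DG09} are contractions, and show that this is sharp for basis pursuit. Theorem \ref{thm:threshold} goes past that value, and its threshold applies to all algorithms in the stated models. For a contraction known only to satisfy $\delta_{2s}\le2s/n_1$, the form of the bound in \cite{LM18}, it gives recovery for $s\le0.445n_1$. It also shows that a black-box guarantee in terms of $\delta_{2s}$ cannot reach $0.45n_1$ with few products. This does not limit methods that use the structure of the graph.

Sparse approximation is NP-hard for general matrices \cite{N95}. Lin, Mirrokni and Woodruff \cite{LMW26} give a conditional lower bound on the support size achievable in sparse least squares, in terms of the restricted condition number. Their result concerns the exponent of a large condition number, whereas ours locates a constant threshold for recovering the signal.

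Several of our ingredients are borrowed. Turning the failure of a semidefinite program into a hard instance is the principle behind Raghavendra's theorem on constraint satisfaction \cite{R08}. Repeating until a potential stalls is the energy increment argument behind regularity and calibration \cite{TTV09,HKRR18}. The alternative between a useful direction and weakly correlated coordinates resembles global correlation rounding \cite{BRS11}. The solver in \S\ref{sec:cost} follows \cite{AK16}. Hiding a direction by matching Gaussian moments, and planting a vector quietly in a subspace, are established constructions \cite{DKS17,BKW19,MW21}. The role of the first two conditional moments in Gaussian models is known from \cite{MM17,DPLB24}. What is new here is that these two moments govern the worst case, over all contractions satisfying a promise and all sparse signals.

Lower bounds for first-order methods with entrywise nonlinearities and a bounded number of iterations appear in \cite{CMW20}. Lower bounds for unrestricted matrix--vector queries are known for principal component analysis \cite{SER18} and linear regression \cite{BHSW20}. Like \cite{SER18}, the proof of Theorem \ref{thm:query} controls a truncated likelihood ratio, and it uses the Gaussian conditioning technique of \cite{BM11}.

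Our results have three limitations. First, a contraction whose columns have norm at least $\eta$ has at least $\eta^2n$ rows. The theorems thus concern a number of measurements proportional to $n$ or larger, and we do not determine the threshold for two-sided restricted isometries of unrestricted norm. Second, we say nothing at $\delta=\delta_*$ or in the boundary cases of Remark \ref{rem:boundary}. Third, the constants in {\tt CalibratedPursuit} grow very quickly as $\epsilon\to0$, and we do not claim that it is practical.

\begin{appendices}

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}

In this appendix, $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$ with $\epsilon$ fixed, uniformly in everything else. Recall that $\zeta=\gamma^6$.

\subsection{A round in which little changes}

Accuracy and \eqref{eq:stuck} give $V_k(hh^\top)\le\zeta$, so $J_k(hh^\top)\le4$. By \eqref{eq:opt}, $0\le J_k(\Sigma_k)\le5$ for every $k$. Since $J_{k+1}\ge J_k$, \eqref{eq:opt} also gives
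\[
J_{k+1}(\Sigma_{k+1})-J_k(\Sigma_k)+\zeta\ \ge\ \sum_iD((\Sigma_{k+1})_{ii},u_{k,i})+\|\Sigma_{k+1}-\Sigma_k\|_F^2 .
\]
Summing over $k\le\lceil5/\zeta\rceil$, we find a $k$ for which the right side is at most $2\zeta$. Write $\Sigma=\Sigma_{k+1}$, $u=u_k$ and $\cB=\cB_k$, and let $q$ be the diagonal of $\Sigma$. A bar over a vector denotes averaging over each cell of $\cB$.

We have $V_{k+1}(\Sigma)\le5\zeta$ and $\|\Sigma\|_F^2\le\|\Sigma-\Sigma_k\|_F^2+2\ip{\Sigma}{\Sigma_k}$. Therefore
\begin{equation}\label{eq:facts}
\ip{\Phi^\top\Phi}{\Sigma}\le5\zeta,\qquad\|\Sigma\|_F^2\le12\zeta,\qquad\big\|\bar q-\overline{h^2}\big\|_1\le6\zeta\gamma^{-5},\qquad\sum_iD(q_i,u_i)\le2\zeta .
\end{equation}

\subsection{The prior}

Let $S$ be the support of $x$. Outside $S$ we have $h_i=-v_i/r$. So $|h_i|>1/(2\gamma\sqrt s)$ on $L\setminus S$, which gives $|L\setminus S|\le4\gamma^2s$. Also $\|f_S\|\le\gamma r$ and $\|f_{S^c}\|\le\|v_{S^c}\|\le r$. Because we rounded toward zero, $f_i^2\le f_iv_i$. Hence
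\[
\|f_{S^c}\|^2\le-r\ip{f_{S^c}}{h}=-r\ip fh+r\ip{f_S}{h}\le(2\zeta+\gamma)r^2 .
\]
Define $x'=h+(a+f_{S^c})/r$. This vector vanishes outside $S\cup L$, so it has at most $s'=(1+4\gamma^2)s$ nonzero entries. Let $h'=x'-\overline{x'}$. The vector $a$ is constant on cells, and $\|\bar h\|^2\le\zeta^2\gamma^{-5}$ by \eqref{eq:stuck}. Therefore
\begin{equation}\label{eq:hprime}
\|h'-h\|\le\|\bar h\|+\|f_{S^c}\|/r=o(1).
\end{equation}
Let $\cM$ have one class for each cell $B$ on which $x'$ is not constant. Its weight is $|B|/s'$, and $X_B$ is a uniformly random entry of $x'$ on $B$. There is at least one such cell since $h'\ne0$, so $\cM$ is a prior. We show that it is an $\epsilon$-obstruction.

\subsection{Comparing profiles}

Fix $\alpha$. Equip $[n]\times\R$ with counting measure times $N(0,1)$. For a vector $w$ and a nonnegative vector $p$, define the function
\[
Z[w,p](i,g)=\cos\alpha\,w_i+\sin\alpha\,\sqrt{p_i}\,g .
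\]
Both $Z[h,q]$ and $Z[h,\bar q]$ have norm one. By construction, $P_{\cM,\alpha}$ is the profile of $Z[h',\overline{h'^2}]$ at scale $s'$. By \eqref{eq:head}, changing the scale to $s$ alters it by at most $4\gamma^2$. We now make three replacements, each of which changes the profile by $o(1)$ on $[\epsilon,1/\epsilon]$.

\emph{From $Z[h',\overline{h'^2}]$ to $Z[h,\bar q]$.} By \eqref{eq:facts} and \eqref{eq:hprime}, $\|\overline{h'^2}-\bar q\|_1=o(1)$. Since $(\sqrt p-\sqrt{p'})^2\le|p-p'|$, the two functions are at distance $o(1)$ in $L^2$. Apply \eqref{eq:lip}.

\emph{From $Z[h,\bar q]$ to $Z[h,q]$.} Let $H=\{i:u_i>b/2\}$. This is a union of cells, and $|H|\le\gamma s$ because $\|u\|_1\le1$. For either of our two functions $Z$ and $t\in[\epsilon,1/\epsilon]$, \eqref{eq:head} gives
\[
\|Z\|_{(ts)}^2\le\|Z\one_H\|^2+\|Z\one_{H^c}\|_{(ts)}^2\le\|Z\|_{(ts+\gamma s)}^2\le\|Z\|_{(ts)}^2+\gamma/\epsilon .
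\]
The term $\|Z\one_H\|^2$ is the same for both functions. It is therefore enough to show that their difference on $H^c$ is small in the norm $\|\cdot\|_{(ts)}$.

Let $i\notin H$. If $q_i\le b$, then $D(q_i,u_i)=(q_i-u_i)^2/b$. If $q_i>b$, then
\[
D(q_i,u_i)=(b-u_i)(2q_i-b-u_i)/b\ge(q_i-u_i)/2 .
\]
In both cases $|q_i-u_i|\le\gamma/s+2\gamma^{-2}D(q_i,u_i)$. Also $|u_i-\bar u_i|\le\gamma/s$, by the definition of the levels. Now $|q-\bar q|\le|q-u|+|u-\bar u|+\overline{|u-q|}$. Using \eqref{eq:facts}, we can thus write $|q-\bar q|=p'+p''$ on $H^c$, with $p',p''\ge0$ and
\[
\|p'\|_\infty\le3\gamma/s,\qquad\|p'\|_1\le2,\qquad\|p''\|_1\le8\zeta\gamma^{-2}.
\]
By Cauchy--Schwarz and $\E g^4=3$,
\[
\big\|(\sqrt q-\sqrt{\bar q})\,g\,\one_{H^c}\big\|_{(ts)}^2\le\sqrt{3ts}\,\|p'\|+\|p''\|_1\le\sqrt{18\gamma/\epsilon}+8\gamma^4=o(1).
\]

\emph{From $Z[h,q]$ to a near-null vector.} Let $z=\cos\alpha\,h+\s\!in\alpha\,\bfg$ with $\bfg\sim N(0,\Sigma)$. Each $z_i$ has the law of $Z[h,q](i,\cdot)$, so $\E F_\lambda(z)^2=F_\lambda(Z[h,q])^2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}F_\lambda(z)\le\|\Sigma\|\le\sqrt{12\zeta}$. By Chebyshev's inequality and Lemma \ref{lem:grid}, with probability $1-o(1)$ we have $\|z\|=1+o(1)$, and $P_z$ is within $o(1)$ of the profile of $Z[h,q]$ on $[\epsilon,1/\epsilon]$. Finally, $\E\|\Phi z\|^2\le5\zeta$ by \eqref{eq:stuck} and \eqref{eq:facts}.

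For small $\gamma$, some realization of $z$ is therefore $\epsilon$-null and has a profile $\epsilon$-close to $P_{\cM,\alpha}$. As $\alpha$ was arbitrary, $\cM$ is an $\epsilon$-obstruction. \qed

\section{Proof of Theorem \ref{thm:query}}\label{app:query}

Under $\QQ$, reaching overlap $\omega$ with $\theta$ costs a factor $e^{-\Omega(d\omega^2)}$ in probability. We show that, because two moments match, changing from $\QQ$ to $\PP$ recovers only a fraction of this exponent, plus $O(n\omega^3)$. Constants $C$ depend only on the family of functions $\ell$.

\subsection{A scalar inequality}

Let $\chi(p)=|p|^3$ for $|p|\le1$ and $\chi(p)=3|p|-2$ otherwise. This function is convex, and $\min(|p|^3,1)\le\chi(p)\le\min(|p|^3,3|p|)$.

\begin{lemma}\label{lem:scalar}
There are $\kappa,\omega_0\in(0,1/2)$ such that, for every $\ell$ in the family, all $0<\omega\le\omega_0$, all $\rho\in[\sqrt{1-\omega^2},1]$ and all $p,q\in\R$,
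\[
\log\E\big[\ell(p+q+\rho g)\,e^{-(1-\kappa)qg/\rho}\big]\le\Big(\frac12-\frac\kappa2\Big)q^2+C\omega^3+C\chi(p).
\]
\end{lemma}

\begin{proof}
The function $\Gamma(w,v)=\E\ell(w+\sqrt{1-v}\,g)$ is bounded, and smooth for $v<1$. It satisfies $\partial_v\Gamma=-\frac12\partial_w^2\Gamma$. By \eqref{eq:moments}, at the origin $\Gamma=1$ and $\partial_w\Gamma=\partial_w^2\Gamma=\partial_v\Gamma=0$. So $\Gamma-1=O(|w|^3+|w|v+v^2)$ for $|w|\le1$ and $0\le v\le1/2$. Since $|w|v\le|w|^3+v^{3/2}$ and $\Gamma$ is bounded,
\[
\log\Gamma(w,1-\rho^2)\le C_1\big(\omega^3+\min(|w|^3,1)\big)\qquad\text{for all }w .
\]
Completing the square shows that the left side of the lemma equals
\[
\frac{(1-\kappa)^2q^2}{2\rho^2}+\log\Gamma(p+\kappa q,1-\rho^2).
\]
Comparing $|p|$ with $\kappa|q|$ gives $\min(|p+\kappa q|^3,1)\le8\chi(p)+4\kappa^2q^2$. Choose $\kappa$ so that $(1-\kappa)^2/2+4C_1\kappa^2\le1/2-3\kappa/4$, and then choose $\omega_0$ small.
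\end{proof}

\subsection{Conditioning on the queries}

We may assume that the algorithm is deterministic and runs for $T=\lfloor cd\rfloor+1$ rounds, learning $Gu_j$ and then $G^\top v_j$ in round $j$. We may also assume that the $u_j$ are orthonormal, that the $v_j$ are orthonormal, and that $\hat\theta$ lies in the span of the $u_j$. Let $U_j$ and $V_j$ be the orthogonal projections onto the spans of the first $j$ queries of each kind. For a constant $\omega\le\omega_0$, to be chosen later, define
\[
E_t=\{\|U_t\theta\|\le\omega<\|U_{t+1}\theta\|\},\qquad0\le t<T .
\]
If the algorithm succeeds, some $E_t$ occurs. It suffices to show that $\PP[E_t]\le e^{-\Omega(d)}$ uniformly in $t$.

Fix $t$ and let $\rho=\|(I-U_t)\theta\|$, which is almost surely positive. Introduce independent standard Gaussian vectors $g_j',z'\in\R^n$ and $k_j'\in\R^d$, independent of $(G,\theta)$ under both measures. Put
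\[
g_j=(I-V_{j-1})Gu_j+V_{j-1}g_j',\qquad k_j=(I-U_j)G^\top v_j+U_jk_j',\qquad
z=\rho^{-1}(I-V_t)G(I-U_t)\theta+V_tz' .
\]
Under $\QQ$, given the first $j$ rounds, $(I-V_j)G(I-U_j)$ is distributed as the same projection of a fresh Gaussian matrix. This follows by induction, since orthogonal projections of a standard Gaussian are independent. Consequently $g_1,k_1,\dots,g_t,k_t,z$ are independent standard Gaussian vectors under $\QQ$, independent of $\theta$. The vectors $g_j,k_j$ with $j\le t$ determine the first $t$ rounds and the query $u_{t+1}$. Together with $\theta$, they therefore determine $\rho$ and $E_t$.

Telescoping gives
\[
G=\sum_{j\le t}(I-V_{j-1})Gu_ju_j^\top+\sum_{j\le t}v_jv_j^\top G(I-U_j)+(I-V_t)G(I-U_t).
\]
Hence $G\theta=p+q+\rho z-\Delta_1-\Delta_2-\rho V_tz'$, where
\[
p=\sum_{j\le t}\ip{u_j}\theta g_j,\quad q=\sum_{j\le t}\ip{k_j}\theta v_j,\quad
\Delta_1=\sum_{j\le t}\ip{u_j}\theta V_{j-1}g_j',\quad\Delta_2=\sum_{j\le t}\ip{U_jk_j'}\theta v_j .
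\]
Given $(G,\theta)$, each of $\Delta_1$, $\Delta_2$ and $V_tz'$ is a centered Gaussian vector with covariance at most $V_t$. Let $\mathcal G$ be the event that all three have norm at most $2\sqrt T$. Then $\PP[\mathcal G^c]\le3e^{-T/2}$.

\subsection{Changing the measure}

Each $\log\ell_i$ is Lipschitz, so on $\mathcal G$,
\[
\prod_i\ell_i((G\theta)_i)\le e^{C\sqrt{nT}}\prod_i\ell_i(p_i+q_i+\rho z_i).
\]
On $\mathcal G\cap E_t$ we also have $\rho\ge1/2$ and $\ip qz=\ip q{V_tz'}$. Hence
\[
(1-\kappa)\ip qz/\rho\le4\sqrt T\|q\|\le\kappa\|q\|^2/4+16T/\kappa .
\]
We may therefore multiply the bound on the density by $\exp(\kappa\|q\|^2/4+16T/\kappa-(1-\kappa)\ip qz/\rho)$, which is at least one on this event. Now drop the indicator of $\mathcal G$, and integrate over $z$ using Lemma \ref{lem:scalar} in each coordinate:
\begin{equation}\label{eq:change}
\PP[E_t\cap\mathcal G]\le e^{C\sqrt{nT}+CT+Cn\omega^3}\ \E_\QQ\Big[e^{(1/2-\kappa/4)\|q\|^2}\cdot\one_{E_t}e^{C\sum_i\chi(p_i)}\cdot\one_{E_t}\Big].
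\end{equation}
Apply H\"older's inequality to the three factors, with exponents $(1-\kappa/4)^{-1}$, $8/\kappa$ and $8/\kappa$.

\begin{enumerate}
\item Under $\QQ$, $\|q\|^2$ is chi-squared with $t$ degrees of freedom, and $(1/2-\kappa/4)/(1-\kappa/4)<1/2$. The first factor contributes at most $e^{CT}$.
\item On $E_t$, the coefficient vector $(\ip{u_j}\theta)_{j\le t}$ has norm at most $\omega$. Using a $1/2$-net of the sphere, it lies in the convex hull of at most $5^T$ fixed vectors of norm at most $2\omega$. By convexity, $\sum_i\chi(p_i)$ is bounded by its largest value at one of them. For any constant $C'$,
\[
\E e^{C'\chi(2\omega g)}\le1+8C'\omega^3\,\E\big[|g|^3e^{6C'|g|}\big].
\]
So the second factor contributes at most $e^{CT+Cn\omega^3}$.
\item Under $\QQ$, $\theta$ is independent of $U_T$. A $1/2$-net and the standard bound for spherical caps give $\QQ[E_t]\le5^Te^{-d\omega^2/8}$. The third factor contributes at most $e^{CT-\kappa d\omega^2/64}$.
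\end{enumerate}
Substituting in \eqref{eq:change}, and using $n\le Rd$,
\[
\PP[E_t]\le3e^{-T/2}+\exp\big(C\sqrt{RdT}+CT+CRd\omega^3-\kappa d\omega^2/64\big).
\]
Here $C$ does not depend on $\omega$ or $c$. Choose $\omega$ so that $CR\omega\le\kappa/128$, and then choose $c$ small. This gives $\PP[E_t]\le e^{-\Omega(d)}$. \qed

\section{Bounding $\delta_*$}\label{app:numbers}

Let $\varphi$ be the standard normal density. We use that $\E\min((\mu+\rho g)^2,\lambda)$ is nondecreasing in $|\mu|$, which follows from the symmetry and unimodality of $\varphi$.

\subsection{The bound $\delta_*>0.89$}

Take any prior, and let $\tan\alpha=0.3$. Then $Z_\alpha$ is proportional to $Z=X_a-\mu_a+0.3\sigma_ag$, and $\|Z\|^2=1.09\sum_aw_a\sigma_a^2$. Let $q_a=\Pr[X_a\ne0]$. We claim that for every class and every $\lambda\ge0$,
\begin{equation}\label{eq:class}
\E\min((X_a-\mu_a+0.3\sigma_ag)^2,\lambda)-2q_a\lambda\le0.119\,\sigma_a^2 .
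\end{equation}
Summing with weights $w_a$ and using \eqref{eq:head} then gives $P_{\cM,\alpha}(2)\ge1-0.119/1.09>0.8908$.

To prove \eqref{eq:class}, rescale so that $\sigma_a=1$ and drop the subscript. The claim is trivial if $q\ge1/2$. Otherwise let $p=q/(1-q)\in(0,1)$. Cauchy--Schwarz gives $\mu^2\le q(1+\mu^2)$, that is, $\mu^2\le p$. Define $a=a(p)$ by $\Pr[g\ge a]=p$. Bound the minimum by $\lambda$, first on $\{X\ne0\}$ and then on $\{g\ge a\}$. The left side of \eqref{eq:class} is at most
\[
\frac{\E\min((\sqrt p+0.3g)^2,\lambda)-p\lambda}{1+p}\le\frac{\E[(\sqrt p+0.3g)^2;\,g<a]}{1+p}.
\]
Put $I(p)=\varphi(a)$ and $Q(p)=p+a\varphi(a)$. The last quantity is at most $0.119$ exactly when
\[
S(p):=p^2+0.6\sqrt p\,I(p)+0.09\,Q(p)-0.881p+0.029\ge0 .
\]
Direct evaluation gives the following lower bounds.
\[
\begin{array}{c|cccccc}
p&0&0.1&0.2&0.3&0.4&0.5\\\hline
S(p)\ge&0.029&0.013&0.007&0.012&0.027&0.052
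\end{array}
\]
Since $I'=a$ and $Q'=a^2$, the functions $\sqrt p$, $I$ and $Q$ are increasing and concave on $[0,1/2]$. Replace each by its chord on an interval of the table. This shows that $S$ falls below its own chord by at most $\frac14(0.01+0.6\,\Delta\sqrt p\,\Delta I)$, where $\Delta$ denotes the increment over the interval. That loss is below $0.011$ on the first interval and below $0.005$ on the others. So $S>0$ on $[0,1/2]$.

On $[1/2,1]$ we have $Q\ge1/2$ and, by concavity, $I\ge2\varphi(0)(1-p)$. Hence $S(p)\ge p^2-1.219p+0.412>0$.

\subsection{The bound $\delta_*<0.90$}

Take one class of weight $6$, with $X$ Bernoulli of mean $1/6$. Then $\xi=6X-1$ equals $-1$ with probability $5/6$ and $5$ with probability $1/6$. Working on the probability space of $(\xi,g)$, define
\[
S(\rho)=0.9(5+\rho^2)-\|\xi+\rho g\|_{(1/3)}^2,\qquad\rho\ge0 .
\]
For $\rho=\sqrt5\tan\alpha$, we have $P_{\cM,\alpha}(2)<0.9$ exactly when $S(\rho)>0$. By \eqref{eq:head}, for every $l\ge0$,
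\begin{equation}\label{eq:Sbound}
S(\rho)\ge\tfrac23l^2-\tfrac56W(1)-\tfrac16W(5)-0.1(5+\rho^2),\qquad W(c)=\E\big(l^2-(c+\rho g)^2\big)_+ .
\end{equation}
For $\rho>0$, integration gives
\[
W(c)=(l^2-c^2-\rho^2)\Pr[|c+\rho g|\le l]+\rho(l+c)\varphi\Big(\frac{l-c}\rho\Big)+\rho(l-c)\varphi\Big(\frac{l+c}\rho\Big).
\]
Taking $l=1+0.8\rho$ yields the following lower bounds.
\[
\begin{array}{c|cccccc}
\rho&0&0.5&0.75&1&1.5&2.5\\\hline
S(\rho)\ge&0.16&0.025&0.024&0.066&0.24&0.74
\end{array}
\]
Consecutive entries satisfy $\sqrt{S(\rho_1)}+\sqrt{S(\rho_2)}>\rho_2-\rho_1$. The function $S(\rho)-0.9\rho^2$ is concave, because $\|\cdot\|_{(1/3)}$ is a norm. So for $0<t<1$,
\[
S((1-t)\rho_1+t\rho_2)\ge t(1-t)\Big(\frac{S(\rho_1)}t+\frac{S(\rho_2)}{1-t}-0.9(\rho_2-\rho_1)^2\Big)>0,
\]
where the last step is Cauchy--Schwarz.

For $\rho\ge2.5$, take $l=\rho$ in \eqref{eq:Sbound} and use $W(c)\le W(0)=2\varphi(1)\rho^2$. This gives $S(\rho)\ge0.082\rho^2-0.5>0$, and in the limit $P_{\cM,\pi/2}(2)\le0.818$. The continuous function $\alpha\mapsto P_{\cM,\alpha}(2)$ is thus below $0.9$ on all of $[0,\pi/2]$, and so $\delta_*<0.90$. \qed

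\end{appendices}

\begin{thebibliography}{99}
\small
\bibitem{AK16} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J. ACM} 63(2), 2016.
\bibitem{BKW19} A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.
\bibitem{BRS11} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BM11} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57(2), 2011.
\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{CZ14} T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory} 60(1), 2014.
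\bibitem{CT05} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51(12), 2005.
\bibitem{CMW20} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{DM09} W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. \emph{IEEE Trans. Inform. Theory} 55(5), 2009.
\bibitem{DPLB24} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{DG09} M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. \emph{IEEE Trans. Inform. Theory} 55(5), 2009.
\bibitem{DKS17} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
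\bibitem{FL09} S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput. Harmon. Anal.} 26(3), 2009.
\bibitem{GLR10} V. Guruswami, J. R. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica} 30(1), 2010.
\bibitem{HKRR18} U. H\'ebert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{LM18} M.-J. Lai and D. Mckenzie. Compressive sensing for cut improvement and local clustering. arXiv:1808.05780.
\bibitem{LMW26} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem{MW21} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem{MM17} M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. arXiv:1708.05932.
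\bibitem{N95} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24(2), 1995.
\bibitem{NT09} D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.} 26(3), 2009.
\bibitem{R08} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{SER18} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{TTV09} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\end{thebibliography}

\end{document}
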